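# The Exact Sample Complexity of Schema-Guided XML Query Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Schemas are used in XML query induction to save user annotations. We determine the saving for every regular schema. On valid trees, the VC dimension and the optimal number of user corrections for $n$-state automata have one of five orders of growth: $1$, $n$, $n\log n$, $n^2$ or $n^2\log n$. We give the exact leading term in the last three cases. In the central case it is $\rho\, n\log n$, where $\rho$ is the least excess of transitions over states that can be reached by merging states of a word automaton for the schema. This integer can be computed from that automaton in polynomial time.

## 1. Introduction

Wrappers for Web information extraction can be learned as tree automata from nodes that a user annotates (Carme et al., 2007). Annotations are the scarce resource in this process. One way to save them is to restrict learning to the inputs that can actually occur (Coste et al., 2004).

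Champavère et al. (2007) applied this idea to XML. They guide state merging and pruning by a schema, which is either given or inferred. They conclude by asking which properties of a schema are the most useful for query induction. Niehren et al. (2013) later proved that queries stable under a schema-guided pruning strategy are learnable from polynomial time and data. Such bounds do not tell how much one schema saves compared with another.

To our knowledge, sharp bounds were available only without a schema. Ishigami and Tani (1997) proved that deterministic word automata with $n$ states and $k\ge2$ letters have VC dimension $(k-1+o(1))n\log n$. Under a schema, transitions may be observable only in combination. If the valid words are $(u+v)^*$, for instance, the learner sees two state transformations that are composed of the same transitions and cannot be set separately.

In this paper, we answer the worst-case form of the question of Champavère et al. for all regular schemas. The results count annotations and place no restriction on the running time of the learner.

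We begin with words. We associate an integer $\rho$ with each schema and prove that the VC dimension, the number of corrections and the logarithm of the number of targets all equal $\rho\,n\log n+O(n\log\log n)$. The lower bound finds $\rho$ paths of the schema on which automata can be programmed independently. It uses a rank theorem for free groups due to Jaikin-Zapirain (2024), for which we include a short proof, and the Garden of Eden theorem for cellular automata.

We then classify all tree schemas. The classification applies to queries of any arity and to any pruning function with a regular range. On the running example of Champavère et al., the cost is about $4n\log n$ with the exact DTD and pruning, but about $n^2\log n$ with the inferred DTD.

## 2. Schema-Guided Sample Complexity

Trees are built from finitely many constants and one binary symbol $@$. A *context* is a tree with one hole $\square$. A deterministic tree automaton has final states and rules $a\to p$ and $p_1@p_2\to p$, no two of which have the same left-hand side.

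A *schema* is a deterministic tree automaton $D$ in which every state is used by some accepted tree. A *word schema* is a possibly nondeterministic word automaton $G$, without epsilon rules, in which every state is on an accepting path. The trees or words accepted by a schema are *valid*.

Logarithms are in base 2, and $[s]=\{0,\dots,s-1\}$. The schema is fixed, and constants in $O$-notation may depend on it.

### 2.1. Learning Model

**Definition 1** Let $\mathcal L_n(D)$ be the set of languages $L(A)\cap L(D)$, where $A$ is deterministic and has at most $n$ states. The three *costs* of $D$ are the following.

- $\mathrm{vc}(n)$ is the largest size of a set of valid trees that is *shattered*, meaning that $\mathcal L_n(D)$ realizes all of its Boolean labelings.
- $\mathrm{corr}(n)$ is the worst-case number of corrections needed by the best learner for $\mathcal L_n(D)$. The learner proposes arbitrary languages, and a correction is a valid tree on which the proposal is wrong.
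- $\log|\mathcal L_n(D)|$ is the description length of a target.

The costs of a word schema are defined in the same way.

We have $\mathrm{vc}(n)\le\mathrm{corr}(n)\le\log|\mathcal L_n(D)|$ (Littlestone, 1988). It therefore suffices to shatter large sets and to count languages. The first cost also determines the PAC sample complexity, which is $\Theta((\mathrm{vc}(n)+\log(1/\delta))/\varepsilon)$ for nontrivial classes (Hanneke, 2016).

Definition 1 does not charge the target for the states that check validity. Champavère et al. require $L(A)\subseteq L(D)$ instead. By the product construction, their class lies between $\mathcal L_{\lfloor n/|\mathrm{states}(D)|\rfloor}(D)$ and $\mathcal L_n(D)$. All orders of growth below thus hold for it too.

### 2.2. The Rank of a Word Schema

The *core* $(V,E)$ of $G$ consists of the states that are reachable from a cycle and can reach a cycle, together with the transitions between them. A partition $\theta$ of $V$ yields a quotient with states $V/\theta$ and transitions
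$$E/\theta=\{([v],a,[v'])\mid(v,a,v')\in E\}.$$
Transitions that become equal are counted once.

**Definition 2** The *rank* of $G$ is $\rho=\min_\theta\big(|E/\theta|-|V/\theta|\big)$.

Every core state has an outgoing core transition, so $\rho\ge0$. An empty core has rank 0.

**Theorem 1** *For every word schema $G$ of rank $\rho$,*
$$\rho\,n\log n-O(n\log\log n)\ \le\ \mathrm{vc}(n)\ \le\ \log|\mathcal L_n(G)|\ \le\ \rho\,n\log n+O(n).$$
*If $\rho=0$, the costs are $\Theta(n)$ when $L(G)$ is infinite and $O(1)$ otherwise. The rank can be computed from $G$ in deterministic polynomial time.*

In particular, the rank depends only on $L(G)$. The set of all words over $k$ letters has rank $k-1$, which gives the theorem of Ishigami and Tani. The words of even length also have rank $k-1$. The language $((a+b)(c+d))^*$ has rank 2.

If $uv\ne vu$, then $(u+v)^*$ has rank 1, however many letters occur. Indeed, two cycles with one common state have excess 1. A quotient of excess 0 would have a single transition leaving each state, which forces $u^\infty=v^\infty$.

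### 2.3. Classification of Tree Schemas

A state of $D$ is *large* if infinitely many trees evaluate to it. A tree is *small* if it evaluates to a state that is not large. The small trees form a finite set closed under subtrees.

A rule $p_1@p_2\to p$ is *branching* if $p_1$ and $p_2$ are both large. A *context of $p$* is a context that is accepted when its hole is evaluated to $p$. Let $\beta\in\mathbb N\cup\{\infty\}$ be the number of distinct contexts of right-hand sides of branching rules.

Suppose that $\beta=0$, so that there is no branching rule. In a valid tree that is not small, the nodes with large states form a single path from the root. Its lowest node carries a *seed*, which is a constant or a tree $z@z'$ with $z,z'$ small. The *spine* of the tree is the word that lists the seed and then the contexts $\square@z$ or $z@\square$ met on the way up, where each $z$ is small.

The spine determines the tree. The spines are the valid words of a word schema made of an initial state and the large states of $D$. We write $\rho$ for its rank, with $\rho=0$ if $L(D)$ is finite.

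**Theorem 2** *For every schema $D$, each of the three costs is as follows.*

| Schema | Cost |
|---|---|
| $\beta=\infty$ | $n^2\log n+O(n^2\log\log n)$ |
| $0<\beta<\infty$ | $\beta n^2+O(n\log n)$ |
| $\beta=0$, $\rho>0$ | $\rho\,n\log n+O(n\log\log n)$ |
| $\beta=\rho=0$, $L(D)$ infinite | $\Theta(n)$ |
| $L(D)$ finite | $O(1)$ |

The schema that accepts all trees belongs to the first line. A schema thus improves the leading term if and only if $\beta$ is finite.

## 3. Independent Words

This section gives a condition under which the actions of several words can be chosen independently. Let $F$ be the free group on a finite set $Y$.

### 3.1. Series and Derivatives

The map $y\mapsto1+\xi_y$ embeds $F$ into the integer power series in noncommuting variables $\xi_y$ (Magnus, 1935). For $d\ge1$, truncation above degree $d$ gives a quotient group $N_d$. We write $\bar g$ for the image of $g$.

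List the monomials by degree and then lexicographically, and compare two series at their first different coefficient. This orders $F$ and $N_d$ totally. Both orders are invariant under multiplication on either side, and $g\mapsto\bar g$ is monotone. We use three further properties.

- Every $g\ne1$ has a nontrivial image in $N_d$ for all large $d$.
- A nonempty word without inverses has a nontrivial image in every $N_d$, as its terms of degree one show.
- Balls of $N_d$ grow polynomially, since the coefficients of an element of length at most $t$ have absolute value at most $(t+d)^d$.

We also need two lemmas of Neumann (1949) on well-ordered subsets $S,S'$ of a group ordered in this way. First, $SS'$ is well-ordered, and each of its elements has finitely many factorizations $ss'$. Second, if all elements of $S$ exceed 1, then $\bigcup_jS^j$ is well-ordered, and each of its elements has finitely many factorizations over $S$.

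Let $R_d$ be the set of formal sums of elements of $F$, with coefficients modulo 2, whose support is well-ordered and has finitely many elements over each element of $N_d$. By the first lemma, applied in $F$ and in $N_d$, it is a ring. Moreover, $R_d\subseteq R_{d+1}$.

The union $R=\bigcup_dR_d$ is a division ring, as in Eizenbud and Lichtman (1987). To see this, write a nonzero element of $R_d$ as $g(1+u)$, where $g$ is the least element of its support. Only finitely many terms of $u$ have trivial image in $N_d$. For some $d'\ge d$, all terms of $u$ therefore have images greater than 1 in $N_{d'}$. The second lemma gives $(1+u)^{-1}=\sum_ju^j\in R_{d'}$.

Consider the left vector space $R^Y$ with unit vectors $e_y$. We identify $ge_y$ with the edge from $g$ to $gy$ in the Cayley tree of $F$. The *derivative* $\partial g$ is the sum of the edges on the path from 1 to $g$ (Fox, 1953). Thus
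$$\partial y=e_y,\qquad\partial(gg')=\partial g+g\,\partial g'.\tag{1}$$
Elements of $F$ are *independent* if their derivatives are linearly independent over $R$.

### 3.2. Linear Rank and Subgroups

The next statement is a form of the theorem of Jaikin-Zapirain (2024), whose proof also uses characteristic 2. We give a direct counting proof. The use of derivations into ordered series to bound ranks goes back to Bergman (1999).

**Proposition 1** *If the derivatives of finitely many elements $w_i\in F$ span a space $U$ of dimension $r$, then all $w_i$ belong to a subgroup of rank at most $r$.*

*Proof.* Choose $J\subseteq Y$ with $R^Y=U\oplus R^J$, so that $|J|=|Y|-r$. Let $\delta(g)$ be the projection of $\partial g$ to $R^J$. By (1), $g*x=\delta(g)+gx$ defines a left action of $F$ on $R^J$. Every $w_i$ fixes $0$, and $y*0=e_y$ for $y\in J$.

Consider the graph with a $y$-edge from each $x$ to $y*x$. Take a finite connected subgraph that contains all edges leaving $0$ and the closed walks at $0$ spelling the $w_i$ from right to left. Let $S$ be its vertex set, and let $S_y\ne\emptyset$ be the set of sources of its $y$-edges. Its closed walks at $0$ define a subgroup that contains the $w_i$ and has rank at most
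$$\textstyle\sum_y|S_y|-|S|+1.\tag{2}$$

View vectors of $R^J$ as Boolean functions on the positions $F\times J$, ordered lexicographically. The *fork* of two distinct vectors consists of the first position at which they differ, together with the set of all vectors that agree with them before that position.

A finite set of $t\ge1$ vectors has exactly $t-1$ forks. To prove this by induction, split the set at the first position where its members do not all agree. All pairs across the split have the same fork. The forks within the two parts differ from that fork and from each other.

Since $g*x-g*x'=g(x-x')$, the group acts on forks and moves position $(g',y)$ to $(gg',y)$. This action is free. For every $y$ and every fork $\varphi$ of $S_y$, draw an edge from $\varphi$ to $y*\varphi$. Both ends are forks of $S$. As a free group acts freely, these edges form a forest.

The $J$-component of the position is constant along edges. The forks of $0$ and $e_y$, for $y\in J$, therefore lie in $|J|$ different components. Counting edges and vertices gives
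$$\textstyle\sum_y(|S_y|-1)\le|S|-1-|J|.$$
Hence (2) is at most $|Y|-|J|=r$. ∎

### 3.3. Prescribing Actions

Let $N=N_d$. A *labeling* $\alpha$ assigns a permutation $\alpha(b,y)$ of $[s]$ to each $b\in N$ and $y\in Y$. It defines a right action of $F$ on $N\times[s]$ by
$$(b,j)\cdot y=(b\bar y,\ j\,\alpha(b,y)),$$
where permutations act on the right. For $g\in F$, let $\alpha(b,g)$ be the permutation of the second component caused by applying $g$ at $b$.

**Proposition 2** *Let $w_1,\dots,w_r$ be independent. There is $d$ such that, for every $s$ and every family of permutations $\sigma_{i,b}$ of $[s]$ with $i\le r$ and $b\in N_d$, some labeling satisfies $\alpha(b,w_i)=\sigma_{i,b}$ for all $i,b$.*

Schneider and Thom (2018) use labeled Cayley graphs of nilpotent quotients for a single word and commuting labels. Alekseev et al. (2025) conjectured that $r$ words lying in no subgroup of smaller rank are jointly equidistributed in symmetric groups, up to a small Hamming error. That conjecture is addressed in the recent preprint *Polymatroids on free groups* (2027). Proposition 2 expresses a similar principle in the exact form needed for shattering.

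*Proof.* Complete the $\partial w_i$ to a basis by vectors $e_y$ with $y\in J$. Choose $d$ such that the coordinates of all unit vectors in this basis belong to $R_d$. We consider only labelings that are the identity on $N\times J$. As $|Y\setminus J|=r$, the map
$$\alpha\mapsto\big(\alpha(b,w_1),\dots,\alpha(b,w_r)\big)_{b\in N}$$
sends $(\mathrm{Sym}(s)^r)^N$ to itself. It is a cellular automaton: its value at $b$ is a fixed function of the labels at $bb'$, where $b'$ ranges over a fixed finite set.

By the Garden of Eden theorem, a cellular automaton with a finite alphabet over an amenable group is surjective, provided that distinct configurations differing in finitely many places have distinct images (Ceccherini-Silberstein et al., 1999). The group $N$ has polynomial growth and is thus amenable. It remains to check the condition.

Suppose that $\alpha$ and $\alpha'$ have the same image and differ in finitely many places, including $(\bar g_0,y_0)$. Put $\Psi(g)=\alpha(1,g)\,\alpha'(1,g)^{-1}$. Then
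$$\Psi(gw)=\Psi(g)\iff\alpha(\bar g,w)=\alpha'(\bar g,w).\tag{3}$$
Let $Z$ be the set of edges of the Cayley tree with exactly one end in $\Psi^{-1}(\Psi(g_0))$. By (3), it contains $g_0e_{y_0}$ and lies over a finite subset of $N$. Every $x\in R_d^Y$ therefore contains finitely many edges of $Z$. Let $\langle x\rangle$ be their number modulo 2. This function is additive.

Let $w$ be some $w_i$ or a letter of $J$. By (3), $\Psi$ has the same value at both ends of the path $g\,\partial w$, so $\langle g\,\partial w\rangle=0$ for all $g$. For $\lambda\in R_d$, only finitely many terms $g$ of $\lambda$ give paths $g\,\partial w$ that meet $Z$. Hence $\langle\lambda\,\partial w\rangle=0$.

By the choice of $d$, the vector $g_0e_{y_0}$ is a finite sum of such vectors $\lambda\,\partial w$. This contradicts $\langle g_0e_{y_0}\rangle=1$. ∎

## 4. Schema-Guided Word Language Induction

We now prove Theorem 1. Let $G$ have alphabet $X$, core $(V,E)$ and rank $\rho$.

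### 4.1. Counting Languages

**Proposition 3** *We have $\log|\mathcal L_n(G)|\le\rho\,n\log n+O(n)$.*

*Proof.* Take an optimal partition $\theta$, and select one outgoing transition at every state of the quotient. Exactly $\rho$ transitions are not selected.

We may assume that $A$ is complete and has exactly $n$ states, since adding a sink does not affect the bound. The product of $A$ with the quotient has one copy of $\mathrm{states}(A)$ for each class of $\theta$. Each transition of the quotient gives a map between two copies.

The selected maps form a graph of outdegree one on $O(n)$ vertices, colored by the classes of $\theta$. Such a graph consists of cycles of rooted trees, so a bracket word of length $O(n)$ describes it up to isomorphism. After renaming the vertices within each copy, there are thus $2^{O(n)}$ possibilities for the selected maps. There are at most $n^{\rho n}$ for the others.

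Call a word *short* if its length is at most $|\mathrm{states}(G)|$. Using $O(n)$ more bits, we record:

- for every copy, the vertex that corresponds to the state reached by each short word;
- for every vertex, the short words accepted from its state;
- the short words accepted by $A$.

A valid word is either short or of the form $xgx'$, where $x,x'$ are short and $g$ labels a path in the core. The recorded data therefore determine $L(A)\cap L(G)$. ∎

If $L(G)$ is finite, the costs are bounded. Otherwise it contains some $xu^*x'$ with $u$ nonempty. The prefix tree of $\{xu^jx'\mid j<t\}$ has $O(t)$ states, and its choices of final states shatter this set. Hence $\mathrm{vc}(n)=\Omega(n)$, which settles the case $\rho=0$.

### 4.2. Finding Independent Paths

Let $Q\subseteq V$ be such that every core state lies on a path from $Q$ to $Q$. Let $c:Q\to T$ be a surjection onto a set of *types*, and put $Y=X\uplus\{z_c\mid c\in T\}$. The *tag* of a path from $q\in Q$ to $q'\in Q$ with label $g$ is the element $z_{c(q)}\,g\,z_{c(q')}^{-1}$ of $F$.

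**Proposition 4** *The derivatives of the tags span a space of dimension at least $\rho+|T|$. Equality holds if $Q=V=T$ and $c$ is the identity.*

*Proof.* For each $v\in V$, choose a path from some $q\in Q$ to $v$ and a path from $v$ to some $q'\in Q$, both empty if $v\in Q$. If their labels are $g$ and $g'$, put
$$\mathrm{in}(v)=z_{c(q)}g,\qquad\mathrm{out}(v)=g'z_{c(q')}^{-1}.$$
Consider the tags $\mathrm{in}(v)\mathrm{out}(v)$ for $v\in V$ and $\mathrm{in}(v)\,a\,\mathrm{out}(v')$ for $(v,a,v')\in E$. By Proposition 1, they lie in a subgroup $H$ whose rank is at most the dimension in question. For every core transition,
$$H\,\mathrm{in}(v)\,a=H\,\mathrm{out}(v')^{-1}=H\,\mathrm{in}(v').$$
Thus $v\mapsto H\,\mathrm{in}(v)$ maps the core into the graph of right cosets of $H$. Its image is the quotient by some partition $\theta$.

Add the vertex $H$ and the $|T|$ edges from $H$ to the $Hz_c$. We obtain a connected subgraph with $|E/\theta|+|T|$ edges and at most $|V/\theta|+1$ vertices. Its fundamental group is a free factor of that of the coset graph, which is $H$. Hence $H$ has rank at least $|E/\theta|+|T|-|V/\theta|\ge\rho+|T|$.

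For the equality, take an optimal quotient and add a new vertex with a $z_v$-edge to $[v]$ for every $v$. The closed walks at this vertex define a subgroup with at most $\rho+|V|$ generators that contains all tags. By (1), the derivatives of the tags lie in the span of the derivatives of these generators. ∎

This gives the algorithm of Theorem 1. For $Q=V=T$, every tag is a product of tags of single transitions. With $f_v=z_v^{-1}e_{z_v}$, we have
$$\partial(z_v\,a\,z_{v'}^{-1})=z_v\,(f_v+e_a+af_{v'}).$$
So $\rho+|V|$ is the rank of the matrix with rows $f_v+e_a+af_{v'}$, written in the basis of the $f_v$ and $e_a$. Its entries are affine forms in the noncommuting letters.

The division ring generated by $F$ inside its ordered series is the free skew field (Lewin, 1974). The rank of a matrix of affine forms over that field is computable in deterministic polynomial time, including for coefficients modulo 2 (Ivanyos et al., 2018). This computes $\rho$.

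For the lower bound, assume $\rho>0$ and choose $Q$ differently. Fix a cycle in every strongly connected component that has one. Its label is a power of a primitive word. Choose one representative $u_c$, $c\in T$, for each class of these primitive words under rotation. On each cycle, choose a state $q$ from which the label is a power of a representative $u_{c(q)}$. These states form $Q$. Let $m$ be a common multiple of the exponents.

The elements $z_cu_cz_c^{-1}$ are independent, because each has a derivative with a nonzero $e_{z_c}$-coordinate and the others do not. By Proposition 4, we can extend them to an independent family by $\rho$ tags
$$z_{c_i}\,g_i\,z_{c'_i}^{-1}\qquad(1\le i\le\rho).$$
Every state of $G$ is on an accepting path. There are thus words $x_i,x'_i$ with
$$x_i\,(u_{c_i}^m)^*\,g_i\,(u_{c'_i}^m)^*\,x'_i\subseteq L(G).\tag{4}$$

Fix the group $N$ that Proposition 2 gives for this family. For a labeling, write $[b,j]_c=(b\bar z_c^{-1},j)\cdot z_c$. For each $c$, this numbers the $s$ points over $b$. Given arbitrary permutations $\pi_{i,b}$ of $[s]$, Proposition 2 yields a labeling such that
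$$[b,j]_c\cdot u_c=[b\bar u_c,\,j]_c,\qquad[b,j]_{c_i}\cdot g_i=[b\bar g_i,\,\pi_{i,b}(j)]_{c'_i}.\tag{5}$$

### 4.3. Building Finite Automata

Put $h=\lceil\log n\rceil$, and fix a constant $r_0\ge1$ with $r_0\ge|g_i|$ for all $i$. For large $n$, there is $t\le h^2$ such that the balls $B^\circ$ and $B$ of radii $tr_0$ and $(t+1)r_0$ in $N$ satisfy
$$|B|\le(1+1/h)\,|B^\circ|.$$
Otherwise the ball of radius $h^2r_0$ would have at least $(1+1/h)^{h^2}\ge n$ elements, contradicting polynomial growth. Note that $|B|=h^{O(1)}$.

**Proposition 5** *For every $s$, there are valid words $W(i,b,j,o)$, for $i\le\rho$, $b\in B^\circ$ and $j,o\in[s]$, with the following property. For all permutations $\pi_{i,b}$ of $[s]$ and every $\chi:[s]\to\{0,1\}$, some deterministic automaton $A$ with at most $(1+O(1/h))\,s|B|+O(1)$ states satisfies*
$$W(i,b,j,o)\in L(A)\iff\chi(\pi_{i,b}(j)+o)=1$$
*whenever $\pi_{i,b}(j)+o<s$.*

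*Proof.* Take a labeling with (5). Start with the states $P=B\times[s]$ and those transitions $p\to p\cdot a$, $a\in X$, that stay in $P$. We will join the paths that read repetitions of $u_c$ into one circuit for each type $c$.

*Segments.* Let $\Omega_c$ be the set of suffixes of the infinite word $u_c^\infty$. It has $|u_c|$ elements, and these sets are pairwise disjoint. Let $\Omega$ be their union.

The step $(b,a\omega)\mapsto(b\bar a,\omega)$ is a bijection of $N\times\Omega$. It has no finite orbit, since nonempty words over $X$ are nontrivial in $N$. Hence $B\times\Omega$ splits into maximal finite sequences of consecutive pairs, which we call *segments*. A segment ends over $B\setminus B^\circ$, so there are $O(|B|/h)$ segments.

Each segment $\kappa$ has $s$ lifts to $P\times\Omega$. If $\kappa$ has type $c$, we give the number $j$ to the lift whose full orbit in $N\times[s]\times\Omega$ contains pairs $([b,j]_c,u_c^\infty)$. This is well defined by the first equation of (5).

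*Links.* Fix a constant $\Lambda$, greater than all $|u_c|$ and $|x'_i|$, such that distinct words of $\Omega$ differ within their first $\Lambda$ letters. For each type, order the segments, list the lifts $(\kappa,j)$ lexicographically, and view this list as cyclic.

Suppose that a lift ends with $(p,\omega)$ and the next starts with $(p',\omega')$. Add a path from $p$ to $p'$ through new states, labeled by the shortest word $f$ with $|f|\ge3\Lambda$ and $\omega=f\omega'$. We call this path a *link*.

The first letter of a link has no transition at $p$ within $P$. Different links leaving $p$ have different words $\omega$, and we merge them along their common prefixes. The automaton is then deterministic. An inner state at distance at least $\Lambda$ along a link belongs to that link only.

For each $c$, we obtain a circuit of pairs (state, infinite word), of length $\lambda_c|u_c|$ for some integer $\lambda_c$. Lengthen the link from the last lift to the first by fewer than $m$ periods, so that $\lambda_c\equiv1\pmod m$.

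The pairs on this circuit with second component $u_c^\infty$ are its *positions*. Number them consecutively modulo $\lambda_c$, starting from the beginning of the first lift. Reading $u_c$ advances by one position, so powers of $u_c^m$ advance by any desired amount.

*Final states.* On the link after lift $(\kappa,j)$, let $t(\kappa,j)$ be the first position at distance at least $\Lambda$ from its start. This distance is less than $2\Lambda$. From its state, follow each word $x'_i$, adding new states where transitions are missing. Make the states so reached final if and only if $\chi(j)=1$. These states belong to this link or branch off its unshared part, so no conflict arises. No other state is final.

*Initial state.* For each distinct infinite word $\xi$ among the $x_iu_{c_i}^\infty$, choose a nonempty prefix $f$ with $\xi=fu_c^\infty$. Choose these prefixes so long that none is a prefix of another. From a new initial state, add their prefix tree, with the path for $f$ ending at the state of position 0 of circuit $c$.

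Since $u_{c_i}$ is primitive, there is a constant $e_i$ such that $x_iu_{c_i}^{me}$ leads to position $me+e_i$ for all large $e$.

We have added $O(1)$ states per lift and $O(1)$ further states, as claimed.

*Test words.* The numbers of the positions $[b,j]_c$ and $t(\kappa,j)$ depend neither on the labeling nor on $\chi$. All lifts of $\kappa$ have equal length, and so do the links between them. There is thus an integer $\tau_\kappa$ such that, for $(b,u_c^\infty)$ on $\kappa$,
$$\mathrm{pos}\,[b,j]_c=\mathrm{pos}\,[b,0]_c+j\tau_\kappa,\qquad\mathrm{pos}\,t(\kappa,j)=\mathrm{pos}\,t(\kappa,0)+j\tau_\kappa.$$

Given $i,b,j,o$, write $c=c_i$ and $c'=c'_i$, and let $\kappa$ be the segment of $(b\bar g_i,u_{c'}^\infty)$. Choose $e$ so that $x_iu_c^{me}$ leads to the position of $[b,j]_c$. Choose $e'\ge0$ with
$$me'\equiv\mathrm{pos}\,t(\kappa,0)-\mathrm{pos}\,[b\bar g_i,0]_{c'}+o\tau_\kappa\pmod{\lambda_{c'}}.$$
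Put $W(i,b,j,o)=x_iu_c^{me}g_iu_{c'}^{me'}x'_i$. This word is valid by (4) and does not depend on the permutations or on $\chi$.

As $b\in B^\circ$, the factor $g_i$ is read within $P$. By (5), it leads to $[b\bar g_i,\pi_{i,b}(j)]_{c'}$. The next factor leads to $t(\kappa,\pi_{i,b}(j)+o)$, from which $x'_i$ is accepted exactly when $\chi(\pi_{i,b}(j)+o)=1$. ∎

### 4.4. Shattering

It remains to store arbitrary bits in the permutations. Many arguments $j$ may ask for the same bit string, although their images must be distinct. We resolve this by letting the offset $o$ depend on $j$.

Put $\ell=\lfloor\log(n/(|B|h^7))\rfloor=\log n-O(\log\log n)$. For a sufficiently large constant $K$, let $M$ be the largest multiple of $\ell$ such that $s=(h+5)M$ satisfies $s|B|\le(1-K/h)n$. For large $n$, the automata of Proposition 5 then have at most $n$ states, and $M\ge n/(2h|B|)$.

**Proposition 6** *For large $n$, the words $W(i,b,j,(j\bmod M)+k)$, with $i\le\rho$, $b\in B^\circ$, $j\in[hM]$ and $k\in[\ell]$, are distinct and shattered by $\mathcal L_n(G)$.*

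*Proof.* Prescribe a string of $\ell$ bits for every triple $(i,b,j)$. Then choose $\chi$ uniformly at random.

For each $(i,b)$, form a bipartite graph between the *sources* $j\in[hM]$ and the *targets* $y\in[(h+3)M]$. Join $j$ to $y$ if the $\ell$ consecutive values of $\chi$ starting at $y+(j\bmod M)$ spell the string prescribed for $(i,b,j)$. All these windows lie in $[s]$, and each edge has probability $2^{-\ell}$.

Group the sources by $(\lfloor j/M\rfloor,\,j\bmod\ell)$, and group the targets in the same way. Each group has $M/\ell$ members. The edges between one vertex and one group on the other side depend on disjoint windows, so they are independent. Their expected number is $\mu=(M/\ell)2^{-\ell}\ge h^5/2$.

By the Chernoff bound, this number deviates from $\mu$ by more than $\mu/h$ with probability at most $2\exp(-h^3/6)$. Over all graphs, there are $O(nh^2)$ pairs of a vertex and a group. Some $\chi$ therefore has no such deviation.

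For this $\chi$, every target has degree at most $(h+1)M2^{-\ell}$. Every source has degree at least
$$(1-1/h)(h+3)M2^{-\ell}\ge(h+1)M2^{-\ell}.$$
By Hall's theorem, each graph has a matching that covers its sources. Extend it to a permutation $\pi_{i,b}$ of $[s]$. The automaton of Proposition 5 realizes all prescribed bits. Since the bits were arbitrary, the words are distinct and shattered. ∎

By the choice of $M$ and $B$, we have $|B^\circ|hM\ge(1-O(1/h))n$. Hence
$$\mathrm{vc}(n)\ge\rho\,|B^\circ|\,hM\,\ell\ge\rho\,n\log n-O(n\log\log n).$$
This completes the proof of Theorem 1.

## 5. Schema-Guided Tree Language Induction

We now prove Theorem 2.

### 5.1. Schemas without Branching

Let $\beta=0$. A deterministic tree automaton with $n$ states evaluates spines as a deterministic word automaton with one additional initial state.

Conversely, a deterministic word automaton on spines becomes a deterministic tree automaton when we add one state for each small tree. Seeds are evaluated by the transitions from the initial state. The rules for $p@z$ and $z@p$ copy the transitions on $\square@z$ and $z@\square$.

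Both translations add $O(1)$ states, and only finitely many valid trees have no spine. The last three lines of Theorem 2 thus follow from Theorem 1.

### 5.2. Schemas with Branching

There are at most $(n+1)^{n^2+O(1)}2^n$ automata on $n$ given states. This is the upper bound for $\beta=\infty$.

Let $0<\beta<\infty$. A valid tree then uses a branching rule at most once. Indeed, if it used two at incomparable nodes, it would also use one at their lowest common ancestor. So one branching node would lie below another. At the upper node, the other child can be replaced by infinitely many trees. This gives infinitely many contexts for the state of the lower node, a contradiction.

All other binary nodes have a small child. Hence $L(A)\cap L(D)$ is determined by:

- the final states of $A$ and its values on constants and small trees;
- the $O(n)$ rules that have the value of a small tree as an argument;
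- one acceptance bit for each $C[p@p']$, where $p,p'$ are states of $A$ and $C$ is one of the $\beta$ contexts.

These data take $\beta n^2+O(n\log n)$ bits.

For the lower bounds, choose distinct contexts $C_1,\dots,C_\ell$ of right-hand sides of branching rules. If $\beta$ is finite, take $\ell=\beta$. Otherwise take $\ell=\lfloor\log n-3\log\log n\rfloor$. In that case the contexts form an infinite regular tree language, so pumping provides $\ell$ of them of size $O(\ell)$.

For each large state $p$, pumping also gives trees $C_p[U_p^j[t_p]]$, $j\ge0$, that evaluate to $p$, where the hole of $U_p$ has depth $d_p\ge1$. Let $Z$ be the set of hole-free subtrees of all $C_k$, $C_p$, $U_p$ and $t_p$. It has $O(\ell^2)$ elements.

For an integer $M\equiv1\pmod{\prod_pd_p}$, we build an automaton with three kinds of states.

1. Every tree of $Z$ is a state and evaluates to itself.
2. The residues $x$ modulo $M$ are states. For $z,z'\in Z$, we put $z@z'\to0$ if $z@z'\notin Z$. We also put $x@z\to x+1$ and $z@x\to x+1$.
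3. A pair $(v,C)$ is a state if $v\in\{0,1\}^\ell$ and $C$ is a subtree of some $C_k$ containing the hole. We put $(v,C)@z\to(v,C@z)$ and $z@(v,C)\to(v,z@C)$ whenever these states exist. The final states are the $(v,C_k)$ with $v_k=1$.

For large $j$, the tree $C_p[U_p^j[t_p]]$ evaluates to $jd_p$ plus a constant, modulo $M$. So for every residue $x$, there is a tree $t_{p,x}$ that evaluates to $x$ in this automaton and to $p$ in $D$.

Finally add rules $x@x'\to(v_{x,x'},\square)$, with arbitrary vectors $v_{x,x'}$. Suppose that $C_k$ belongs to a branching rule with arguments $p_1,p_2$. Then $C_k[t_{p_1,x}@t_{p_2,x'}]$ is valid, and it is accepted exactly when bit $k$ of $v_{x,x'}$ is 1.

We have shattered $M^2\ell$ trees with $M+O(2^\ell\ell^2)$ states. We can take $M=n-O(1)$ if $\beta$ is finite and $M=n-O(n/\log n)$ otherwise. This completes the proof of Theorem 2.

## 6. Schema-Guided Query Induction with Pruning

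The Curried encoding represents an unranked tree $a(t_1,\dots,t_k)$ by $(\cdots(a@t_1)\cdots)@t_k$. We represent a monadic query by an automaton that accepts a document with one marked node when that node is selected. Queries of higher arity use several marks. An example is then a single annotated node or tuple, as in learning from partial annotations. State counts refer to this representation, rather than to transducers on completely annotated trees.

The valid marked documents form a regular tree language, so Theorem 2 gives the cost of query induction. If the automaton reads pruned documents, the same holds with the range of the pruning function as the schema, provided that this range is regular.

Consider the phone lists of Champavère et al. (2007), with one marked text node. Their exact DTD allows a table with any number of rows, each containing either two header cells or two data cells. Ignoring text values, there are two unmarked rows $r_1,r_2$ and four marked rows $m_1,\dots,m_4$. After the seed, the spines are
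$$(r_1+r_2)^*(m_1+m_2+m_3+m_4)(r_1+r_2)^*.$$
The core has eight transitions and two states. Merging the states leaves six transitions and one state. Thus $\rho=5$, and the cost is $(5+o(1))n\log n$.

Now prune each unranked subtree that hangs off the path to the marked node, replacing it by its schema state. The rows $r_1$ and $r_2$ become equal, and the cost falls to $(4+o(1))n\log n$.

Their inferred DTD allows rows of any positive length. There are then infinitely many marked rows, each of which can be preceded and followed by arbitrarily many rows. Hence $\beta=\infty$, with or without this pruning. The cost is $(1+o(1))n^2\log n$, as it is without a schema.

One can also prune every subtree off the marked path in the *binary* encoding. Every binary node then has an unmarked constant as a child, so $\beta=0$ for any original schema $D$. The core uses at most $2|\mathrm{states}(D)|$ letters, which gives $\rho<2|\mathrm{states}(D)|$. Under this pruning, every schema falls under Theorem 1.

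## 7. Conclusion

We determined the annotation cost of automata induction under every regular schema. It is governed by the contexts above branching rules and, when there is no branching, by the least excess of transitions over states among the quotients of the spine schema. The same leading terms hold for the VC dimension, for interactive corrections and for description length.

The majority learner behind the upper bounds is not efficient, and it remains to be seen how closely polynomial-time learners with membership queries can approach them. We have also left open the leading constant in the linear case, and whether the error term in Theorem 1 can be reduced to $O(n)$.
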